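# Optimal Policies That Sample Fibers in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gvozdanović and Petrović recast the sampling step of an exact goodness-of-fit test as a Markov decision process, whose actions are combinations of lattice basis vectors with bounded coefficients. This process has many optimal policies, and we ask how fast the best of them samples. Fix a design matrix whose fibers are connected under coefficient bound $c$. We prove that bound $2c$ admits an optimal policy that preserves the uniform distribution, never rejects, and mixes in $O(D)$ steps on every fiber of sufficiently large width $D$. This order is best possible, whereas every Metropolis–Hastings sampler with bounded moves needs order $D^2$. The policy uses no memory or auxiliary states. It is $\varepsilon$-greedy with $\varepsilon=1/D$, and its moves come from one finite lookup table that serves all margins. For two-way tables, the factor $2$ is exact for every lattice basis.

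## 1 Introduction

An exact test of a log-affine model with design matrix $M\in\mathbb Z^{n\times d}$ compares the observed table $u$ with other points of its fiber $\mathcal F=\{x\in\mathbb N^d: Mx=Mu\}$. The conditional volume test [DE] requires these points to be uniformly distributed.

Gvozdanović and Petrović [GP] train an agent to move on $\mathcal F$. The agent sees only the current table. It adds an integer combination of lattice basis vectors, with coefficients bounded in advance (by $2$ in their examples). It is penalized for leaving the fiber and for standing still. This reward does not measure mixing: an agent that alternates between two tables is already optimal. We therefore ask what the framework can achieve at its best.

**Problem.** *Among optimal policies with uniform stationary distribution, what is the smallest mixing time? Which coefficient bound attains it, and can one policy serve all margins?*

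We answer these questions for each fixed $M$, uniformly over its fibers.

- In §2 we recall the decision process and define policies given by a finite rule.
- In §3 we construct such a policy from any Markov basis, using at most two basis moves per step.
- In §4 we state the main result: its mixing time is linear in the width of the fiber. Proofs are in the appendices.
- In §5 we find the exact coefficient threshold for two-way tables, and the network size needed to represent a fast policy.

**Interpretation of results.** One can make a learned policy uniform by adding an acceptance ratio, as suggested in [GP]. However the policy was trained, the resulting chain has at least quadratic mixing time. The same action space contains uniform samplers with linear mixing time. They store a direction of travel in the residues of the table entries.

**Practical considerations.** Our rule does not depend on the observed table, so it produces exchangeable samples. No positivity of the margins is assumed. Structural zeros are covered by deleting columns of $M$ and using a Markov basis of the smaller matrix. The constants depend on $M$ and are large; see Appendix E.

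**Related literature.** Combinations of lattice basis vectors were used for sampling in [HAT]. We borrow two ideas from elsewhere. Our one-dimensional building block is the chain of Diaconis, Holmes and Neal [DHN], with its two copies of the path interleaved. In higher dimensions our policy imitates a heat-bath walk along lines, of the kind studied by Stanley and Windisch [SW].

### 1.1 Historical context for nonreversible sampling

In [DHN], a direction variable reduces the mixing time on a path from quadratic to linear. That paper also proposes a version for contingency tables, without a mixing bound. Chen, Lovász and Pak [CLP] showed that enlarging the state space brings the mixing time within a logarithmic factor of the inverse conductance. Jung, Shah and Shin [JSS] reach the order of the diameter by adding states and relaxing the condition on the stationary distribution. A recent analysis of lifted walks is [EL].

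A policy in [GP] cannot add states, so our question belongs with the fastest mixing problem of [BDX]. For that problem, the general upper bounds are quadratic in the inverse vertex expansion, up to logarithms, both with reversibility [OZ] and without it [LTW].

### 1.2 State of the art of mixing on fibers

Markov bases give irreducible chains on all fibers [DS]. For two-way tables of fixed format, the standard walk has quadratic mixing time in the sample size [DSC]. Windisch [Wi] showed that the simple walk with a fixed Markov basis does not mix rapidly as the margins are scaled. We know of no earlier bounded-step chain on general fibers with a proven linear mixing time.

## 2 The Markov decision process

### Fibers and their width

A *table* is a point of $\mathbb N^d$. We assume $\ker M\cap\mathbb N^d=\{0\}$, so fibers are finite. The *width* of a fiber is
$$D=\max_{x,y\in\mathcal F}\|x-y\|_\infty .$$
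The positive constants $C$ and $\delta$ may change from line to line. They depend on $M$ and the chosen moves, but never on the fiber. *Bounded* means at most such a $C$.

### Sets of moves

Let $L=\ker M\cap\mathbb Z^d$ have lattice basis $l_1,\dots,l_r$. The action space with coefficient bound $c$ is
$$\mathcal A_c=\Big\{\sum_i\alpha_il_i:\ \alpha_i\in\mathbb Z,\ |\alpha_i|\le c\Big\}.$$

Fix a *Markov basis*: a finite set $\mathcal M=-\mathcal M\subset L\setminus\{0\}$ that connects every fiber. Let $\mathcal M_2$ be the set of nonzero sums of one or two elements of $\mathcal M$. If $\mathcal A_c$ connects all fibers, we may take $\mathcal M=\mathcal A_c\setminus\{0\}$, and then $\mathcal M_2\subseteq\mathcal A_{2c}$.

Two tables are *neighbors* if their difference lies in $\mathcal M$. Let $X$ be the set of tables with a neighbor, that is, those not alone in their fiber. Put $\beta=\max_{z\in\mathcal M}\|z\|_\infty$.

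We also use the Graver basis $\mathcal G=-\mathcal G$ [St]. It is finite, and every $z\in L$ has a *conformal* decomposition $z=\sum_g\lambda_gg$, with $\lambda_g\in\mathbb N$ and no cancellation in any entry. If $x$ and $x+z$ are tables and $0\le\mu_g\le\lambda_g$ are integers, then $x+\sum_g\mu_gg$ lies entrywise between them, and hence in their fiber. Put $T=\max_{g\in\mathcal G}\|g\|_\infty$.

### Policies as Markov chains

A stationary policy that stays in $\mathcal F$ is a stochastic matrix $P$ on $\mathcal F$ with steps in $\mathcal A_c$. The reward of [GP] is zero for a nonzero move that lands in $\mathcal F$, and negative otherwise. We call $P$ *rejection-free* if its diagonal is zero. Such a policy is optimal for every discount factor.

We call $P$ *uniform* if it is doubly stochastic. Its mixing time $t_{\rm mix}$ is the least $t$ for which every row of $P^t$ is within $1/4$ of uniform in total variation.

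**Definition 2.1 (Finite rule).** The *$K$-signature* of a table $x$ is the pair $(\min(x,K),\ x\bmod K)$, taken entrywise. A function of $x$ is a *finite rule* if, for some $K$, it depends only on the $K$-signature. We apply the term to a set through its indicator, and to a permutation $\sigma$ through $\sigma(x)-x$.

Anything computed from the values of finitely many finite rules, at finitely many fixed translates of $x$, is again a finite rule.

## 3 An ε-greedy policy for fiber sampling

### 3.1 The cells

A *cell* is a class of tables with the same values of $Mx$ and $\min(x,T)$. Write $L_I$ for the lattice of moves supported on $I\subseteq\{1,\dots,d\}$.

Given $x$, let $I=\{i:x_i\ge T\}$, and let $S$ be the union of the supports of the moves in $L_I$. Then $L_S=L_I$, and the cell of $x$ is
$$\{y\in x+L_S:\ y_i\ge T\text{ for }i\in S\}.$$
We call $S$ its *type*. A type is *regular* if $L_S\neq0$ and $\mathcal M\cap L_S$ spans $L_S$ over $\mathbb Q$. For each regular type, fix the following.

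- A basis $e_1,\dots,e_s\in\mathcal M$ of $L_S\otimes\mathbb Q$. Its integer span is the *grid*, identified with $\mathbb Z^s$. "Coordinates" will refer to $\mathbb Z^s$, and "entries" to $\mathbb Z^d$.
- A homomorphism $\mathbb Z^d\to L_S$ that is the identity on $L_S$. It exists because $L_S$ is saturated. It acts on each cell of type $S$ as a translation, and we use it to place the cell inside $L_S$.
- Representatives $g_1,\dots,g_q$ of $\mathcal G\cap L_S$ up to sign.
- A positive integer $m_0$ such that $m_0L_S$ lies in the grid. Let $\rho$ be the largest absolute coordinate of any $m_0g_j$.
- A numbering $\kappa$ of $(\mathbb Z/(2\rho+1))^s\times\{1,\dots,q\}\times\{+,-\}$ by $1,\dots,N_0$. Put $w=8(N_0+1)$ and $m=wm_0$.

An *anchor* is a point of a cell of regular type $S$ that is placed in $mL_S$ and has all entries on $S$ at least $T'$. Its coordinates are divisible by $w$. A grid point is *deep* if each of its coordinates is within $w(\rho+1)$ of that of some one anchor. Choose the constant $T'$ so large that deep points have entries at least $T+2\beta$ on $S$. In particular, they lie in the cell.

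A *run* in direction $g_j$ is a maximal progression of anchors
$$a,\ a+mg_j,\ \dots,\ a+\ell mg_j,\qquad \ell\ge0.$$

### 3.2 The greedy move

We define a permutation $\sigma$ of $X$ by listing its cycles.

**Shuttles.** A *shuttle* consists of points $y,y+e_1,\dots,y+2he_1$, where $h\ge1$. It is traversed upward through the even positions and then downward through the odd ones.

When $s=1$, each cell containing an anchor receives one shuttle. It extends from the first anchor to two grid points beyond the last.

When $s\ge2$, each anchor $a$ receives a three-point shuttle starting at its *hub* $o(a)=a+(3,\dots,3)$.

**Belts.** Suppose $s\ge2$. A *visit* is a triple $(a,j,\pm)$, where $a$ is an anchor. Its *label* is $\kappa(a/w,j,\pm)$, and its *station* is
$$a+8\,\kappa(a/w,j,\pm)\,(1,\dots,1).$$
For each run in direction $g_j$, list its visits $(a,j,+)$ forward and then its visits $(a,j,-)$ backward, and close the list cyclically. Join consecutive stations by a *staircase*: the path of unit steps that corrects coordinate $1$, then coordinate $2$, and so on.

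Call the points of $8\mathbb Z^s$ *nodes*. If the resulting closed walks pass through a node several times, keep the passage whose incoming direction comes first in a fixed order. Every other passage skips the node by taking two steps at once. The resulting cycles are the *belts*.

Tables on shuttles or belts are *reserved*.

**Lemma 3.1.**
(a) *Shuttles and belts are disjoint cycles with steps in $\mathcal M_2$, given by a finite rule.*
(b) *Every unreserved table in $X$ has an unreserved neighbor.*

We define $\sigma$ on the unreserved tables by the next lemma.

**Lemma 3.2.** *Let $Y\subseteq X$ be given by a finite rule, and suppose each table in $Y$ has a neighbor in $Y$. Then some finite rule permutes $Y$, with steps in $\mathcal M_2$ and cycles of bounded length.*

### 3.3 The exploratory moves

**Lemma 3.3.** *There are finite-rule permutations $\tau_1,\dots,\tau_k$ of $X$, with steps in $\mathcal M_2$, that have the following properties.*

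(a) *Any two neighbors lie on a common cycle of bounded length of some $\tau_j$.*

(b) *Let $x\ne y$ be deep points of one cell. Suppose they are one grid step apart, or that $s\ge2$ and they are two grid steps apart. Then some $\tau_j$ exchanges them.*

### 3.4 The sampler

Let $R$ be the transition matrix of $\sigma$, and let $W$ be the average of those of the $\tau_j$. Our policy is
$$P_\varepsilon=(1-\varepsilon)R+\varepsilon W.$$
Only the number $\varepsilon$ will depend on the fiber.

## 4 Convergence analysis

**Theorem 4.1.** *Fix $M$ and a Markov basis $\mathcal M$. For $0<\varepsilon<1$, the policy $P_\varepsilon$ is rejection-free, uniform and irreducible on every fiber with at least two points. There is a constant $C$ such that, for every fiber of width $D\ge C$ and every integer $H\ge D$,*
$$t_{\rm mix}(P_{1/H})\le CH.$$
*In particular, if $\mathcal A_c$ connects all fibers, then $P_{1/D}$ is an optimal policy for the action space $\mathcal A_{2c}$, and it mixes in $O(D)$ steps.*

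**Proof intuition.** Every wide fiber has a cell whose anchors come close to all of its points. These anchors form a scaled copy of another fiber, on which a bounded number of heat-bath steps forgets the starting point. The policy imitates one such step in time $O(H)$: it explores its way onto a belt, rides for a random time, and gets off. Shuttles remove periodicity. Since the rule does not know which cell is the useful one, we must also show that belts in other cells cannot trap the chain.

**Proposition 4.2.** *Fix $M$, a lattice basis and $c$. Every uniform policy with steps in $\mathcal A_c$ has $t_{\rm mix}\ge\delta D$. If it is reversible, then $t_{\rm mix}\ge\delta D^2$.*

These lower bounds use standard arguments. The second covers the Metropolis–Hastings correction of any policy.

For testing, apply the construction of Besag and Clifford [BC]. Starting at $u$, take $t$ steps of $P_{1/D}^{\mathsf T}$, which uses the inverse permutations. From the endpoint, run $b$ independent chains for $t$ steps of $P_{1/D}$.

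**Corollary 4.3.** *If $u$ is uniform on its fiber, then $u$ and the $b$ outputs are exchangeable. For any $u$ in a fiber of width $D\ge C$, the outputs are within $\eta<1/2$ of independent uniform tables in total variation once $t\ge CD\log(b/\eta)$.*

The first statement is the result of [BC]. The second holds because the distance to uniform after $j\,t_{\rm mix}$ steps is at most $2^{-j}$.

## 5 Examples

**(1) Two-way tables.** Fix any lattice basis for the independence model. The basic $2\times2$ moves form a Markov basis. Let $c_0$ be the largest absolute coefficient in their expansions. There are exactly three regimes.

| Coefficient bound | Behavior |
|---|---|
| $c<c_0$ | Some fibers are disconnected. |
| $c_0\le c<2c_0$ | All fibers are connected. On some fiber of each width $D\ge2$, every uniform policy needs $\delta D^2$ steps, and none is both irreducible and rejection-free. |
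| $c\ge2c_0$ | An optimal uniform policy mixes in $\Theta(D)$ steps on every sufficiently wide fiber. |

To see this, take a basic move $g$ attaining $c_0$. The fiber of $Dg^+$ is a path with $D+1$ points, and $tg\in\mathcal A_c$ exactly when $|t|c_0\le c$. This gives the first row.

In the second regime only unit steps along this path are possible. The flow across each edge must balance, so a uniform policy is symmetric and Proposition 4.2 applies. A zero diagonal would make the first two points a closed class. The third row follows from Theorem 4.1 and Proposition 4.2.

For the usual basis, consisting of the basic moves through one fixed corner, the coefficients of a move are among its entries. Thus $c_0=1$, and **the bound $2$ used in [GP] is exactly the threshold for linear mixing**.

**(2) Small fibers.** Consider the path $\{0,1,2,3\}$ with steps of size at most two. A rejection-free uniform policy must alternate between $\{0,3\}$ and $\{1,2\}$. The condition $D\ge C$ therefore cannot be dropped.

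**(3) Network size.** A fast policy may have to change abruptly between adjacent tables. Identify a fiber of $2\times2$ tables with $\{0,\dots,D\}$, write $\pi(a\mid x)=P(x,x+a)$, and set
$$V=\sum_{x<D}\sum_a|\pi(a\mid x+1)-\pi(a\mid x)|.$$

**Proposition 5.1.** *For fixed $c$ and $D\ge2$, every uniform policy on this fiber satisfies*
$$t_{\rm mix}\ge\delta D^2/(1+V).$$
*Hence a ReLU network with affine or softmax output needs at least $\log_2D-O(1)$ units to represent a policy with $t_{\rm mix}=O(D)$. Conversely, for every $M$, a network with $O(\log N)$ units computes $P_\varepsilon$ on all tables with entries at most $N$.*

## Appendix A. The policy is well defined

For $s\ge2$, call a grid point *free* if at least two of its coordinates are not divisible by $8$. Staircases contain no free points, while shuttles contain only free points.

**Proof of Lemma 3.1.** (a) Anchors and labels are finite rules, and each decision in the construction involves only anchors at bounded distance. Reserved points are deep, so constructions in different cells do not meet. It remains to show, for $s\ge2$, that a point other than a node lies on at most one staircase.

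Suppose such a point lies on two. It has exactly one coordinate $i$ not divisible by $8$, so both staircases pass through it parallel to $e_i$. A staircase lies in $a+w[-\rho,\rho+1)^s$ for either of its anchors $a$. Hence the two initial anchors differ by less than $(2\rho+1)w$ in each coordinate, and so do the two final anchors.

If $i<s$, the last coordinate of the point equals that of both initial stations. Reducing modulo $w$ shows that their labels agree. Since the anchors are so close, the initial visits coincide. If $i=s$, the first coordinate shows in the same way that the final visits coincide. Each visit begins one staircase and ends one, so the two staircases are equal.

(b) Suppose $v\in X$ is unreserved and all its neighbors are reserved. Choose one neighbor, and let $e_1$ belong to its type. That neighbor is deep, so $v+e_1$ is a table in the cell of $v$. It is reserved, hence deep. Now use the grid of this cell. Then $v$ is a grid point, and all the points $v\pm e_i$ lie in the cell and are reserved.

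If $s=1$, the reserved points form an interval, which must contain $v$. This is a contradiction.

Let $s\ge2$. If some $v\pm e_i$ lies on the shuttle of an anchor $a$, then all of them lie in $a+[1,7]^s$. That box has only three reserved points, although $2s\ge4$. So all the $v\pm e_i$ lie on belts.

If $v$ is a node, the staircase through $v+e_1$ contains $v$, and one passage keeps $v$. If $v$ is not a node, some coordinate $i$ is not divisible by $8$, and for $j\ne i$ one of $v\pm e_j$ is free. Both cases are contradictions. ∎

For $z\in\mathcal M_2$ and a residue class in $(\mathbb Z/5\beta)^d$, the pairs of tables $\{x,x+z\}$ with $x$ in that class form a *batch*. There are finitely many batches. Points in different pairs of one batch are more than $2\beta$ apart.

**Proof of Lemma 3.2.** Process the batches with $z\in\mathcal M$ in a fixed order, matching each pair in $Y$ whose points are both still unmatched. This gives a maximal matching. Attach each unmatched table to its first neighbor in $Y$, using a fixed order on $\mathcal M$. That neighbor is matched.

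If both ends of a matched edge receive attachments, delete the edge. We obtain a partition of $Y$ into bounded stars with at least two points each. Permute each star cyclically in lexicographic order. The steps lie in $\mathcal M_2$. The procedure has boundedly many rounds, each of bounded range, so it is a finite rule. ∎

**Proof of Lemma 3.3.** We build one permutation for each batch. For a pair $\{x,y\}$ in the batch, let $E$ be the set of other tables in $X$ all of whose neighbors lie in $\{x,y\}$.

- If $E$ is empty, exchange $x$ and $y$.
- If $E$ is nonempty and $x,y$ are neighbors, use the cycle consisting of $x$, the members of $E$ adjacent to $y$, then $y$, and then the rest of $E$.
- Otherwise ignore the pair.

These cycles are disjoint and bounded, and their steps lie in $\mathcal M_2$. A remaining table is not adjacent to any of the sets $E$ used, and it is adjacent to at most one pair. If all its neighbors were in a pair that was used, it would belong to the corresponding $E$. So it has a remaining neighbor, and Lemma 3.2 completes the permutation. This proves (a).

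In (b), any neighbor $v$ of $x$ or $y$ has all the tables $v\pm e_i$ as neighbors. If $s\ge2$, there are at least four of them. If $s=1$, the two differ by $2e_1$, whereas $x-y=\pm e_1$. In both cases $E$ is empty. ∎

## Appendix B. Geometry of fibers

Let $x,y\in\mathcal F$, decompose $y-x=\sum\lambda_gg$ conformally, and let $0\le\theta\le1$. Then
$$x+\sum_g\lfloor\theta\lambda_g\rfloor g\tag{1}$$
lies in $\mathcal F$, at bounded distance from $(1-\theta)x+\theta y$.

Put $U_i=\max_{x\in\mathcal F}x_i$. Taking successive midpoints, in the sense of (1), with maximizers of the $d$ entries gives $p\in\mathcal F$ such that
$$p_i\ge2^{-d}U_i-C\quad\text{for all }i.\tag{2}$$

**Lemma B.1 (The core).** *Every fiber of width at least $C$ contains a cell of regular type, called its core, such that every table in the fiber is at bounded distance from an anchor of that cell.*

*Proof.* Otherwise there are fibers $\mathcal F_n$ of width at least $n$ for which the conclusion fails with distance bound $n$. Pass to a subsequence along which each $U_i$ is constant or tends to infinity. Let $J$ be the set of indices of the second kind.

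By (2), along a further subsequence there are $p_n\in\mathcal F_n$ whose entries on $J$ tend to infinity and whose restriction to $J^c$ is constant. Among all such subsequences and choices, make this restriction lexicographically least. Take $n$ large, and let $I=\{i:(p_n)_i\ge T\}\supseteq J$.

If $g\in\mathcal G\cap L_I$, then both $p_n\pm g$ lie in $\mathcal F_n$. Minimality forces $g$ to vanish on $J^c$. Conformal decomposition now gives $L_I=L_J$.

No move $z$ has a nonzero, nonnegative restriction to $J^c$. Otherwise, for any fixed $t$, we would have $p_n+tz\in\mathcal F_n$ for large $n$, contradicting the boundedness of the $U_i$ outside $J$. Consequently, for $z\in L_J$, the entire fiber containing $z^+$ and $z^-$ is supported on $J$. A path of neighbors between them writes $z$ as a sum of elements of $\mathcal M\cap L_J$.

For $x\in\mathcal F_n$, decompose $p_n-x=\sum\lambda_gg$ conformally. Choose $B\ge T'$ with $B\ge U_i$ for all $i\notin J$. Then $\lambda_g\le B$ whenever $g\notin L_J$. Since the widths are unbounded, $L_J\ne0$. Thus the cell of $p_n$ has a regular type $S\subseteq J$.

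After adding a bounded element of $L_J$, we may assume that $p_n$ is an anchor. Decompose $p_n-x$ as above. Set $\mu_g=\lambda_g$ if $\lambda_g\le B$. Otherwise choose $\mu_g\in[B,B+m)$ congruent to $\lambda_g$ modulo $m$. Then $y=x+\sum\mu_gg$ lies between $x$ and $p_n$, and $p_n-y\in mL_S$.

For $i\in S$, either $y_i=(p_n)_i$ or $|y_i-x_i|\ge B$. In both cases $y_i\ge\min(B,(p_n)_i)\ge T'$. So $y$ is an anchor in the cell of $p_n$. Its distance from $x$ is bounded independently of $n$, a contradiction. ∎

On the anchors of a cell, let $Q_j$ move to a uniform point of the current run in direction $g_j$. Put
$$Q=(\mathrm{Id}+Q_1+\dots+Q_q)/(q+1).$$

**Lemma B.2 (Heat bath).** *For every cell containing an anchor, there is a probability measure $\nu$ such that $Q^{2q}(a,\cdot)\ge\delta\nu$ for all its anchors $a$.*

*Proof.* The map $a\mapsto(\lfloor(a_i-T')/m\rfloor)_{i\in S}$ identifies the anchors with a fiber of the submatrix of $M$ with columns $S$. Runs become lines. Work in this fiber, with its own $U_i$ and its own point $p$ from (2).

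Put $\ell_j=\min\{U_i:i\in\operatorname{supp}g_j\}$. A line in direction $g_j$ has at most $\ell_j+1$ points. For a small constant $\eta$, let $n_j=\lfloor\eta\ell_j\rfloor$, so that
$$\frac{n_j+1}{\ell_j+1}\ge\frac\eta2.$$

All points $p+\sum\xi_jg_j$ with integers $|\xi_j|\le n_j$ are nonnegative. Indeed, entry $i$ changes only if $U_i\ge1/\eta$. In that case $p_i\ge(2^{-d}-C\eta)U_i$, while the change is at most $qT\eta U_i$.

From any $x$, write $p-x=\sum\lambda_jg_j$ conformally, with signed coefficients. For $j=1,\dots,q$, do nothing if $|\lambda_j|\le n_j$. Otherwise add $\mu_jg_j$, where $\mu_j$ lies between $0$ and $\lambda_j$ and within $n_j$ of $\lambda_j$. These steps are feasible, and each has probability at least $\eta/(2q+2)$. We arrive at some $p+\sum\xi_jg_j$ with $|\xi_j|\le n_j$.

In $q$ further steps, replace each $\xi_j$ by any prescribed value in $[-n_j,n_j]$. Step $j$ has probability at least $\delta/(2n_j+1)$. Take $\nu$ to be the law of $p+\sum\xi_jg_j$ for independent uniform $\xi_j$. ∎

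## Appendix C. Convergence: proof of Theorem 4.1

The policy is a mixture of fiber-preserving permutations without fixed points, so it is uniform and rejection-free. It is irreducible by Lemma 3.3(a).

Fix a fiber that has a core. Let $\Pi$ move to a uniform point of the current $\sigma$-cycle, and put
$$Z=\tfrac12(\Pi+\Pi W\Pi).$$
Since $\Pi^2=\Pi$, the matrix $Z^t$, for $t\ge1$, is a convex combination of the matrices $\Pi(W\Pi)^j$ with $0\le j\le t$. Each has weight at least $2^{-t}$. We first show that $Z$ forgets its starting point in boundedly many steps.

Every belt, and every shuttle with $s=1$, *follows a run*. If the run has $\ell+1$ anchors, the cycle has at most $C(\ell+1)$ points, stays at bounded distance from the run, and passes near each anchor. All other cycles have bounded length.

Fix $K\ge T$, divisible by every $m(2\rho+1)$. Take it so large that the $K$-signature determines the steps of the $\tau_j$, membership in a shuttle, and the passage kept at a node. An end anchor of a run in direction $g$ has an entry below $T'+mT$ on $\operatorname{supp}g$. Enlarge $K$ so that every point of a staircase of that run incident to an end anchor has an entry below $K$ there.

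**Lemma C.1 (Riding a cycle).** *Suppose $y$ lies on a cycle following a run of $\ell+1\ge C$ anchors in direction $g$. With probability at least $\delta$, a point $y'\sim\Pi(y,\cdot)$ satisfies*
$$y'_i\ge y_i/4-C\ \text{ for all }i,\qquad y'_i\ge\ell/4-C\ \text{ for }i\in\operatorname{supp}g.$$
*If $y_i\ge K$ on $\operatorname{supp}g$, we may also require $y'-y\in K\mathbb Zg$.*

*Proof.* Each entry is affine and nonnegative along the run. On the middle half it is therefore at least a quarter of its maximum. That maximum is at least $y_i-C$, and at least $\ell$ if $g_i\ne0$. A fraction $\delta$ of the cycle lies near the middle half, which proves the first claim.

For the second, at least $\delta\ell$ points of $y+K\mathbb Zg$ lie near the middle half. They have the same signature as $y$. If $s=1$, they lie on the same shuttle. If $s\ge2$, the staircase through $y$ is not incident to an end anchor. These translations preserve labels, so they carry it to staircases of the same run. They also preserve the choice made at a node. The translated points therefore lie on the same belt. ∎

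**Lemma C.2 (Reaching the core).** *Let $O$ be the union of the shuttles in the core. For some bounded $t$, we have $Z^t(x,O)\ge\delta$ for all $x\in\mathcal F$.*

*Proof.* Two tables $x,x+z$ with $z\in L$ bounded are joined by a bounded path of neighbors: translate a fixed path from $z^-$ to $z^+$. By Lemmas B.1 and 3.3(a), each $x$ therefore has a path
$$x=x_0,x_1,\dots,x_h\in O$$
of $\tau$-steps, with $h$ at most a constant $h_0$.

Say that $x$ *succeeds* if alternating $\Pi$ and $W$ reaches $O$ in boundedly many steps, with probability bounded below. We prove by downward induction on $j$ that, for some constant $B_j$, every table with at least $j$ entries of size at least $B_j$ succeeds. The case $j=d+1$ is vacuous, and $j=0$ gives the lemma.

Assume the claim for $j+1$, and put $B=\max(B_{j+1},K)$. Let $C$ be the constant of Lemma C.1. Choose $B_j$ so large that it stays above $B$ under $h_0$ applications of $v\mapsto v/4-C-2\beta$. Call a cycle *long* if it follows a run with $\ell\ge4(B+C)$.

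Let $x$ have entries at least $B_j$ on a set $J$ of size $j$. We follow translates of the path above, maintaining $y-x_t\in K\mathbb Z^J$ for the current table $y$ after $t$ rounds. The choice of $B_j$ keeps the entries of both tables on $J$ above $B$, so their signatures agree. Each round begins with a $\Pi$-step, for which there are three cases.

1. The cycle of $y$ is not long. With probability at least $\delta$, we stay at $y$.
2. The cycle is long and its direction is supported on $J$. The second part of Lemma C.1 maintains the invariant with probability at least $\delta$.
3. The cycle is long and its direction is not supported on $J$. With probability at least $\delta$, Lemma C.1 produces $j+1$ entries of size at least $B$. The induction hypothesis finishes the argument; restarting with another $\Pi$ is harmless because $\Pi^2=\Pi$.

In the first two cases, $W$ next chooses the permutation taking $x_t$ to $x_{t+1}$ with probability at least $1/k$. It adds the same move to $y$, preserving the invariant. After $h$ rounds, $y$ has the margins and signature of $x_h$. It is then in the same cell and on a shuttle, so $y\in O$. ∎

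**Lemma C.3.** *There are a bounded $t_0$ and a probability measure $\nu'$ on $O$ such that $Z^{t_0}(x,\cdot)\ge\delta\nu'$ for all $x\in\mathcal F$.*

*Proof.* Every row of $Z^t$ is constant on $\sigma$-cycles. If the core has $s=1$, then $O$ is one cycle, and Lemma C.2 suffices. If $s\ge2$, that lemma gives the set of hubs probability at least $\delta/3$.

For an anchor $a$ and an index $j$, let the *gate* be the first point after the station of $(a,j,+)$. Consecutive visits have different labels, so their stations differ in every coordinate. The gate is thus the station plus $\pm e_1$, and it lies on the belt of the run.

From the gate, add $e_2,\dots,e_s$ in turn, reaching a point with all coordinates odd. Continue to $o(a)$ by steps $-2e_i$. This path is bounded and consists of deep points. By Lemma 3.3(b), $W$ takes each of its steps, in either direction, with probability at least $1/k$. Every point after the gate is free and so lies on a bounded cycle. Hence $\Pi$ fixes it with probability at least $\delta$.

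Suppose $a,a'$ belong to one run in direction $g_j$. Follow this path backward from $o(a)$ to its gate. Use $\Pi$ to move to the gate of $a'$, which has probability at least $\delta Q_j(a,a')$. Then follow the path to $o(a')$. Since also $\Pi(o(a),o(a))=1/3$, some bounded $t_1$ satisfies
$$Z^{t_1}(o(a),o(a'))\ge\delta Q(a,a')$$
for all anchors of the core. Iterate this $2q$ times and apply Lemma B.2. ∎

We now return to $P=P_{1/H}$. Choose a positive integer constant $C_1$ such that $A=C_1H$ is at least the length of every $\sigma$-cycle in the fiber.

**Lemma C.4 (Mixing on a shuttle).** *For each constant $C_2$ there is $\delta>0$ such that $P^t(x,\cdot)\ge\delta\,\Pi(x,\cdot)$ whenever $x$ is on a shuttle and $2A\le t\le C_2A$.*

*Proof.* We use the single-reflection argument of [DHN]. Let the shuttle have odd length $\ell\ge3$. Label position $2i$ by $i$ and position $2i-1$ by $-i$, modulo $\ell$. Then $\sigma$ adds $1$. By Lemma 3.3(b), $W(i,-i)\ge1/k$ for $i\ne0$.

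Let $A\le t\le C_2A$. Starting at $i$, take $j$ greedy steps, one reflection, and $t-1-j$ greedy steps. The endpoint is $t-1-i-2j$. This trajectory is available unless $i+j\equiv0$. Since $\ell$ is odd, every endpoint $i'\not\equiv i+t-1$ satisfies
$$P^t(i,i')\ge\Big\lfloor\frac t\ell\Big\rfloor\frac1{kH}\Big(1-\frac1H\Big)^t\ge\frac\delta\ell.$$
Split a time $t\ge2A$ into two such intervals. For any prescribed endpoints, at least $\ell-2\ge\ell/3$ intermediate points are allowed in both. Summing over them proves the lemma. ∎

**Completion of the proof.** Expand powers of $P$ as words in $R$ and $W$. Retain the words with exactly $j$ letters $W$ and fewer than $A$ letters $R$ in each of the $j+1$ gaps. Since $\sum_{t<A}R^t\ge(A/2)\Pi$ entrywise,
$$\sum_{t<(j+1)A}P^t\ \ge\ \Big(1-\frac1H\Big)^{(j+1)A}H^{-j}\Big(\frac A2\Big)^{j+1}\Pi(W\Pi)^j.$$
For $j\le t_0$, the coefficient on the right is at least $\delta A$. With $A'=(t_0+1)A$, Lemma C.3 gives
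$$\frac1{A'}\sum_{t<A'}P^t(x,\cdot)\ge\delta\nu'\qquad\text{for all }x.$$
As $\nu'$ is supported on shuttles, Lemma C.4 yields
$$P^{A'+2A}(x,\cdot)=\frac1{A'}\sum_{t<A'}\big(P^tP^{A'+2A-t}\big)(x,\cdot)\ge\delta\,\nu'\Pi.$$
All rows share this component, so $P^{A'+2A}$ contracts total variation by a factor $1-\delta$. The uniform distribution is stationary and $A'+2A\le CH$. Therefore $t_{\rm mix}\le CH$. ∎

## Appendix D. Lower bounds and network size

**Proof of Proposition 4.2.** Choose $x^+,x^-\in\mathcal F$ and an index $i$ with $x_i^+-x_i^-=D$. At time $t_{\rm mix}$, the laws started at these two tables have overlapping supports. Steps are bounded, so $t_{\rm mix}\ge\delta D$.

Apply (1) with $\theta=1/4$ and $x=x^\pm$, letting $y$ range over $\mathcal F$. The resulting map has boundedly many preimages per point, and its image has $i$-th entry within $D/4$ of $x_i^\pm$. Thus a fraction $\delta$ of the fiber lies in each extreme quarter of the range. The function $f(y)=y_i$ has variance at least $\delta D^2$.

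Its Dirichlet form is bounded, so a reversible chain has spectral gap $\gamma\le C/D^2$. The inequality $t_{\rm mix}\ge(\gamma^{-1}-1)\log2$ [LP, Theorem 12.5], together with $t_{\rm mix}\ge1$, proves the claim. ∎

**Proof of Proposition 5.1.** Extend $\pi$ by zero outside $\{0,\dots,D\}$. Stationary flow between $x$ and $x+1$ balances:
$$\sum_{a>0}\sum_{j=0}^{a-1}\big[\pi(a\mid x-j)-\pi(-a\mid x+1+j)\big]=0.$$
Subtract this from the drift $b(x)=\sum_aa\,\pi(a\mid x)$ and sum absolute values. This gives $\sum_x|b(x)|\le C(1+V)$.

Start the chain from the uniform distribution. Splitting its displacement into drift and a martingale with bounded increments gives
$$\mathbb E|X_t-X_0|\le C\sqrt t+Ct(1+V)/D.$$
For $D\ge2$, at least half the fiber is at distance at least $D/8$ from any given point. So the left side is at least $D/32$ at $t=t_{\rm mix}$, which proves the mixing bound.

We count affine pieces as in [Te]. On a line, each ReLU unit at most doubles their number, so $h$ units give at most $2^h$ pieces. On each piece, an output probability is affine or log-concave, and hence unimodal. Therefore $V\le C2^h$, and linear mixing forces $h\ge\log_2D-O(1)$.

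Conversely, for integers $v$ and $t$, the indicator of $v\ge t$ is $(v-t+1)_+-(v-t)_+$. Conditionally subtracting $2^jK$ for decreasing $j$ computes $v\bmod K$ with $O(\log N)$ units. Truncation at $K$ and the finite lookup table need boundedly many further units. ∎

## Appendix E. Limits of the method

Theorem 4.1 concerns a fixed model with growing counts. Lemma B.1 gives no explicit constant, and the theorem provides no useful bound when the table format grows. It determines what bounded actions can achieve; with unbounded actions, heat-bath steps are faster.

Our policy is a finite mixture of deterministic moves, rather than the rounded Gaussian of [GP]. We do not claim that actor-critic training finds it. Indeed, their reward gives $P_\varepsilon$ the same value for every $\varepsilon$, including $\varepsilon=0$, where the chain never mixes. We leave open the design of a reward that selects a fast policy, and the extension to the hypergeometric distribution.
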